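\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Timely Estimation Over Binary-Input Symmetric Channels:\\ Outage Exponents and the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time estimation of $d$ independent, identically distributed Ornstein-Uhlenbeck or Wiener processes over a noisy binary-input symmetric memoryless channel is studied. All causal schemes, with shared randomness and a fixed receiver latency, are allowed. The criterion is the {\it outage} probability, that the error exceeds a tolerance, in the limit where it vanishes with $d$ and the channel fixed. For a per-process tolerance, the optimal exponent is found exactly and is an {\it age-of-information} formula: the channel is worth as much as a link that carries unquantized samples and drops them with probability equal to the Bhattacharyya parameter. This exponent depends neither on feedback nor on $d$. A Euclidean tolerance behaves differently. For slowly varying processes sent without feedback over the erasure or Gaussian channel, the exact exponent for $d=2$ is that of a channel slowed by the Max-Cut ratio $32/(25+5\sqrt5)$. For larger $d$, upper and lower bounds on this factor meet at the Goemans-Williamson constant as $d\to\infty$. On the erasure channel, instantaneous feedback removes the loss. Finally, for one slowly varying process, any feedback-free scheme that samples at signal-independent times and encodes each sample separately, such as {\it fixed redundancy} coding, wastes at least $39\%$ of the channel's speed.
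\end{abstract}

\section{Introduction}

The {\it age-of-information} (AoI) determines the estimation error of a Gauss-Markov process when samples taken at signal-independent times are delivered as packets. Over a noisy binary channel, however, packets are a design choice, and each transmitted bit could depend on the whole past of the process. This work asks how reliably the process can be tracked by {\it any} causal scheme, whether age still describes the answer, and whether feedback is needed.

For channels that deliver real numbers after a random delay, optimal sampling is known for Wiener \cite{sun} and Ornstein-Uhlenbeck (OU) \cite{ornee} processes. Rate limits have been studied for noiseless links \cite{guo}, packet drops with acknowledgments \cite{khina}, and one-bit samples with delay \cite{cosandal}. Over noisy channels, tree codes keep error moments bounded even for unstable processes \cite{sahai}. These works concern moments of the error. To our knowledge, the optimal exponent of its tail has not been determined even for a Wiener process over the binary symmetric channel (BSC), with or without feedback.

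Our starting point is the work of Arafa, Banawan, Seddik and Poor \cite{arafa,arafa-j}. They quantize OU samples and protect them by either infinite incremental redundancy (IIR), which uses feedback, or fixed redundancy (FR), which does not need it. They optimize the sampling times for the mean square error and compare the two schemes, leaving open what is possible outside this architecture. Closest in technique is the work of Ling, Yang and Scarlett \cite{ling-mean}, who estimate a {\it static} mean through a relay. They achieve the minimum of a source exponent and the channel's zero-rate exponent.

In this work, we minimize over all causal schemes the probability that the error exceeds a tolerance $a$. Let $h$ be the age-penalty of an unquantized sample, $T_b$ the bit duration, $\beta$ the receiver latency, and $\mu$ the Bhattacharyya distance of a binary-input symmetric channel. For one process we show that the optimal probability is $e^{-(1+o(1))\Lambda}$ as $\Lambda\to\infty$, where
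\begin{align*}
\Lambda=\min_{\tau\geq0}\left\{\frac{a^2}{2h(\beta+\tau)}+\frac{\mu\tau}{T_b}\right\}.
\end{align*}
This holds with or without feedback, and also when a fixed number of independent copies of the process share the channel and each must be tracked within $a$ (Theorem~\ref{thm_max}). Here $\mu$ is the error exponent of a code with only {\it two} codewords. Without feedback, a large code that protects all messages equally has exponent at most about $\mu/2$ \cite{sgb}. We recover the factor of two by giving nearly complementary codewords to large increments of opposite sign, which are the ones whose confusion causes outages.

With a Euclidean tolerance in two or more dimensions, each transmitted bit must cut the sphere of directions so as to separate distant pairs. This leads to the geometry of Max-Cut rounding \cite{gw,fs,az}. For slowly varying processes over the erasure or Gaussian channel without feedback, we show that $\mu$ must be multiplied by exactly $32/(25+5\sqrt5)$ in the plane, and we locate the factor within $0.7\%$ in every higher dimension (Theorem~\ref{thm_euc}). Finally, for one slowly varying process, the factor for feedback-free FR coding is at most $0.61$, whatever the quantizer, code and estimator (Theorem~\ref{thm_fr}).

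\section{System Model and Outage Probability}

A sensor observes $X_t\in\mathbb{R}^d$, with $X_0=0$ and
\begin{align}
dX_t=-\theta X_t\,dt+\sigma\,dW_t,
\end{align}
where $W$ is a standard $d$-dimensional Wiener process, $\theta\geq0$ and $\sigma>0$. An exact sample of age $\tau$ leaves in each coordinate a Gaussian error of variance
\begin{align}
h(\tau)\triangleq\sigma^2\int_0^\tau e^{-2\theta u}du.
\end{align}
This is the age-penalty of \cite{ornee}, and that of \cite{arafa} without quantization. It is increasing and concave, with $h(0)=0$.

The channel is memoryless, with inputs $\pm1$ and output densities $p_\pm$. It is {\it symmetric}: an involution of the output alphabet exchanges the two output laws. Using natural logarithms, define
\begin{align}
\psi(s)\triangleq-\log\int p_+^sp_-^{1-s},\qquad \mu\triangleq\psi(1/2),\qquad \mu_*\triangleq\inf_{0<s<1}\frac{\psi(s)}{4s(1-s)}.
\end{align}
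We assume $0<\mu<\infty$. Since $\psi$ is concave and nonnegative, $\mu/2\leq\mu_*\leq\mu$. The BSC with crossover probability $\epsilon$ has $e^{-\mu}=2\sqrt{\epsilon(1-\epsilon)}$. The binary erasure channel (BEC) with erasure probability $\epsilon$ has $\psi\equiv\log(1/\epsilon)$, and the binary-input Gaussian channel has $\psi(s)=2s(1-s)\,\mathrm{snr}$. For these last two channels, $\mu_*=\mu$.

The $k$th bit occupies the slot $[(k-1)T_b,kT_b)$. It may be any function of $\{X_u:u\leq(k-1)T_b\}$ and of a random seed, which is shared with the receiver and independent of the process and the channel. With {\it feedback}, it may also depend on all earlier outputs $Y_1,\dots,Y_{k-1}$. The estimate $\hat X_t$ may be any function of the seed and of the outputs $Y_k$ with $kT_b+\beta\leq t$.

We write $|\cdot|$ for the Euclidean norm. The error is measured in a norm $\|\cdot\|$, either the maximum norm (a {\it per-process} tolerance) or the Euclidean norm. For $a>0$, the outage probability at time $t$ is
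\begin{align}
P_t\triangleq\Prb\left(\|X_t-\hat X_t\|>a\right).
\end{align}

\begin{remark}
Here $\beta$ is a pure latency, so processing may be pipelined. In \cite{arafa} the receiver is also busy during each decoding attempt. Our converses apply to such receivers too, and those that allow feedback cover any ACK/NACK signals computed from the channel outputs.
\end{remark}

\section{Problem Formulation: The Outage Exponent}

The problem is to find
\begin{align}\label{opt_main}
\sup_{\text{schemes}}\ -\log\ \limsup_{T\to\infty}\frac1T\int_0^TP_t\,dt.
\end{align}
We denote its value by $E^{fb}$ with feedback and by $E^{nf}$ without, so $E^{nf}\leq E^{fb}$. The solutions are expressed through
\begin{align}\label{eq_lambda}
\Lambda(\kappa)\triangleq\min_{\tau\geq0}\left\{\frac{a^2}{2h(\beta+\tau)}+\frac{\kappa\tau}{T_b}\right\},\qquad\Lambda\triangleq\Lambda(\mu).
\end{align}
To read this formula, imagine sending an unquantized sample in every slot and losing it with probability $e^{-\kappa}$. The second term is the exponent of the age reaching $\beta+\tau$, and the first is the exponent of an outage at that age. Multiplying $\kappa$ by $\alpha$ is the same as multiplying the channel's speed $1/T_b$ by $\alpha$.

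Throughout, the channel and $d$ are fixed, while $(\theta,\sigma,\beta,T_b,a)$ vary along {\it any} sequence with $\Lambda\to\infty$. We write $A\sim B$ if $A/B\to1$. Some results also assume {\it slow variation}:
\begin{align}\label{eq_slow}
\theta\,(\beta+T_b\Lambda)\to0.
\end{align}
This always holds for Wiener processes. It also holds in the {\it fast channel} limit, where $\theta,\sigma,a$ are fixed, $\beta=0$ and $T_b\to0$. In that limit
\begin{align}\label{eq_fast}
\Lambda(\kappa)\sim\frac a\sigma\sqrt{\frac{2\kappa}{T_b}}.
\end{align}

In all proofs we rescale time so that $T_b=1$. For fixed $\kappa>0$, $\Lambda(\kappa)$ has the same order as $\Lambda$, and the minimizer $\tau^*$ in (\ref{eq_lambda}) is $O(\Lambda)$. With $\lambda^*\triangleq a/h(\beta+\tau^*)$, we have $\lambda^*a\leq2\Lambda(\kappa)$ and
\begin{align}\label{eq_dual}
\lambda^*a-\tfrac12(\lambda^*)^2h(\beta+\tau)+\kappa\tau\geq\Lambda(\kappa),\qquad\tau\geq0.
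\end{align}
Indeed, the left side is convex in $\tau$, and at $\tau^*$ it has the same value and derivative as the objective in (\ref{eq_lambda}).

\section{General Bounds on Problem (\ref{opt_main})}

\subsection{Converse}

We combine a two-hypothesis argument in the style of Ziv and Zakai \cite{zz} with the tilted measures of \cite{sgb}. For an absolutely continuous path $m$ on $[0,t]$ with $m_0=0$, let
\begin{align}
I(m)\triangleq\frac1{2\sigma^2}\int_0^t|\dot m_u+\theta m_u|^2du.
\end{align}

\begin{lemma}\label{lem_conv}
Fix a scheme, $\tau\geq0$ and $t\geq\beta+\tau$. Let $(m,m')$ be a random pair of paths, independent of the system, that agree on $[0,t-\beta-\tau]$ and satisfy $\|m_t-m'_t\|>2a$ and $\E\max\{I(m),I(m')\}\leq I_0$. Then
\begin{align}
-\log(2P_t)\leq I_0+\mu N+O\left(\sqrt{I_0}+\sqrt\tau\right)
\end{align}
holds with $N=\tau$ and an implied constant that depends only on the channel. Without feedback, it also holds with $N$ equal to the expected number of slots $k\leq t-\beta$ in which the paths $X+m$ and $X+m'$ produce different inputs.
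\end{lemma}

\begin{Proof}
By the Cameron-Martin formula, $\E[F(X)]=\E[F(X+m)Z]$ for every $F\geq0$, where $Z=e^{-I(m)-\xi}$ and, given $m$, $\xi$ is centered Gaussian with variance $2I(m)$. Define $Z'$ likewise from $m'$. Then
\begin{align*}
\E[-\log\min\{Z,Z'\}]\leq I_0+2\sqrt{2I_0}.
\end{align*}
Given $X$, $m$, $m'$ and the seed, let $P$ and $P'$ be the laws of the outputs available at time $t$ when the source follows $X+m$ and $X+m'$. Every estimate is in outage for at least one of these paths, so
\begin{align}\label{eq_two}
2P_t\geq\E\left[\min\{Z,Z'\}\int\min\{dP,dP'\}\right].
\end{align}
Let the law $Q$ generate outputs sequentially as follows. In each slot, compute both inputs from the outputs generated so far. If they agree, use the channel; otherwise, draw from the density $e^\mu\sqrt{p_+p_-}$. With $N'$ the number of disagreements and $\ell=\log(dP/dP')$,
\begin{align*}
\int\min\{dP,dP'\}=\E_Q\left[e^{-\mu N'-|\ell|/2}\right].
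\end{align*}
A disagreement requires $t-\beta-\tau<k-1$ and $k\leq t-\beta$, which leaves at most $\tau$ slots. By symmetry, the increments of $\ell$ are martingale differences under $Q$. Their variances are bounded, since each increment $\ell_k$ has $\E_Q[e^{\pm\ell_k/2}]\leq e^\mu$. Hence $\E_Q|\ell|=O(\sqrt\tau)$. Without feedback, $N'$ does not depend on the outputs. Jensen's inequality in (\ref{eq_two}) now gives both claims.
\end{Proof}

\subsection{Achievability}

For the Euclidean norm, a {\it balanced system} consists of at most $d+1$ weights $w_i>0$ with sum $1$, and unit vectors $\nu_i$ with $\sum_iw_i\nu_i=0$. For the maximum norm, it consists of $w_1=w_2=\frac12$ and $\nu_1=-\nu_2=\mathbf{e}_j$, a coordinate vector. In both cases, a finite set that fits in no ball of radius $r$ contains points $x_i$ such that, for some balanced system,
\begin{align}\label{eq_bal}
\sum_iw_i\langle\nu_i,x_i\rangle>r.
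\end{align}
For the maximum norm this is immediate. For the Euclidean norm, the center of the smallest enclosing ball is a convex combination of at most $d+1$ contact points, and we take the outer normals at those points.

A {\it modulator} is a random map $U$ from the Euclidean unit ball to $\{\pm1\}$. It has {\it efficiency} $\alpha\in(0,1]$ if, for every balanced system and all $v_i$ in the unit ball,
\begin{align}\label{eq_eff}
\sum_{i,j}w_iw_j\left(1-\E[U(v_i)U(v_j)]\right)\geq\alpha\left(1-\sum_iw_i|v_i-\nu_i|^2\right).
\end{align}
The next lemma turns this condition on a single bit into a tracking scheme.

\begin{lemma}\label{lem_ach}
If a modulator of efficiency $\alpha$ exists, then $E^{nf}\geq(1-o(1))\Lambda(\kappa)$, where $\kappa=\alpha\mu$ for the maximum norm and $\kappa=\alpha\mu_*$ for the Euclidean norm.
\end{lemma}

\begin{Proof}
Put $L=\Lambda(\kappa)$ and $z=(1+e^{-\mu})/2$, and fix $\eta\in(0,1)$. Implied constants depend only on $\eta$, $\alpha$, $d$ and the channel. Group the slots into {\it blocks} of length $B=\lceil\eta L\rceil$, and the blocks into {\it frames} of $M=\lceil1/(\eta^2\log(1/z))\rceil$ blocks, of total length $F=MB$. In each block, $B_0=\lceil\eta B\rceil$ slots are reserved for an {\it anchor} sample, and the other $B'=B-B_0$ slots describe the latest increment. Note that $z^{MB_0}\leq e^{-L}$. Taking $\tau=L/(2\kappa)$ in (\ref{eq_lambda}) gives $h(\beta+L/(2\kappa))\leq a^2/L$, so by concavity
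\begin{align}\label{eq_scale}
h(\beta+O(L))=O(a^2/L).
\end{align}

{\it Step 1: anchors.} This step is a standard random tree code, as in \cite{sahai}. Let $K_f\in\mathbb{Z}^d$ be $X_{fF}/\sqrt{h(F)}$ rounded to the nearest integer vector. With $\rho=e^{-\theta F}$, we have $\|K_f-\rho K_{f-1}\|_1\leq\|N_f\|_1+d$ for independent standard Gaussian vectors $N_f$. The seed assigns to every sequence $(k_1,\dots,k_f)$ an independent uniform word of $MB_0$ bits. Frame $f+1$ carries the word of $(K_1,\dots,K_f)$. The receiver then selects the sequence that maximizes the likelihood times $\exp(-\sum_{j\leq f}\|k_j-\rho k_{j-1}\|_1)$, where $k_0=0$.

The probability that a wrong sequence scores at least as high as the true one is at most the expected square root of the ratio of their scores. If it first differs at index $f-j+1$, the channel contributes the factor $z^{jMB_0}$ to this expectation. Sum over the wrong sequences and average over the source. The probability of decoding $K_f$ incorrectly is then at most
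\begin{align*}
\sum_{j\geq1}\left(C_1C_2e^{-L}\right)^j=O(e^{-L}),\qquad C_1=\sup_x\sum_{k\in\mathbb{Z}^d}e^{-\|k-x\|_1/2},\quad C_2=\E\left[e^{(\|N_1\|_1+d)/2}\right].
\end{align*}

{\it Step 2: increments.} The vectors $(X_{bB}-e^{-\theta B}X_{(b-1)B})/\sqrt{h(B)}$, $b\geq1$, are independent standard Gaussians. Round each to the nearest point of $\mathcal{G}=\mathbb{Z}^d\cap[-2\sqrt L,2\sqrt L]^d$. The rounding error is $O(1)$ except with probability $O(e^{-L})$, and each $g\in\mathcal{G}$ has probability at most $\exp(-|g|^2/2+O(\sqrt L))$.

Let $\Pi$ be the projection onto the unit ball, and let $R=\sqrt{2\kappa B'}$. If the $b$th increment is rounded to $g$, then block $b+1$ carries the bits
\begin{align*}
U_1(\Pi(g/R)),\ \dots,\ U_{B'}(\Pi(g/R)).
\end{align*}
Here $U_1,\dots,U_{B'}$ are fixed realizations of $U$, chosen so that the empirical correlation of any two such words is within $L^{-1/4}$ of its expected value. There are only $O(L^d)$ pairs of words, so Hoeffding's inequality shows that such realizations exist for large $L$.

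{\it Step 3: the estimator.} Let $t$ be large, $n=\lfloor(t-\beta)/B\rfloor$ and $f=\lfloor n/M\rfloor-1$. The receiver has the outputs for anchor $f$ and for the $J=n-1-fM<2M$ increments that follow it. With $\beta'=t-(n-1)B\in[\beta,\beta+2B]$,
\begin{align}\label{eq_dec}
X_t=e^{-\theta(t-fF)}X_{fF}+\sum_{j=0}^Jc_jG_j,\qquad c_0^2=h(\beta'),\quad c_j^2=h(\beta'+jB)-h(\beta'+(j-1)B).
\end{align}
Here $G_1,\dots,G_J$ are those increments, newest first, and $G_0$ is the normalized increment over $[t-\beta',t]$. Concavity gives $c_1\geq\dots\geq c_J$. By (\ref{eq_scale}), $\sqrt{h(F)}$ and all the $c_j$ are $O(a/\sqrt L)$. Hence, except with probability $O(e^{-L})$, using the decoded anchor and rounding every $G_j$ changes (\ref{eq_dec}) by at most $\eta a$. It remains to estimate $x(\mathbf{g})=\sum_jc_jg_j$ within $a'=(1-\eta)a$, where $\mathbf{g}\in\mathcal{G}^{J+1}$ lists the rounded increments.

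Let $q(\mathbf{g},y)$ be the joint density of $\mathbf{g}$ and the $JB'$ outputs that describe it. The receiver sorts the candidates $\mathbf{g}$ by decreasing $q(\mathbf{g},y)$. It takes the longest initial segment whose points $x(\mathbf{g})$ fit in a ball of radius $a'$, and outputs the center of such a ball.

This fails only if the true candidate lies outside the segment. The segment together with the first excluded candidate fits in no such ball. It therefore contains a tuple $(\mathbf{g}_i)$ whose points satisfy (\ref{eq_bal}) with $r=a'$, and every excluded candidate has density at most $\min_iq(\mathbf{g}_i,y)$. Fix one balanced system for each tuple that admits one. The numbers of candidates and of tuples are polynomial in $L$, so the failure probability is at most
\begin{align}\label{eq_tuple}
L^{O(1)}\max_{\text{tuples}}\int\prod_iq(\mathbf{g}_i,y)^{w_i}dy.
\end{align}

{\it Step 4: the exponent.} Fix a tuple, write $\mathbf{g}_i=(g_{i0},\dots,g_{iJ})$, and put $A_j=\sum_iw_i\langle\nu_i,g_{ij}\rangle$. Then $\sum_jc_jA_j>a'$. Consider a slot in which the candidates send bits $u_i$, and let $s$ be the total weight of those sending $+1$. The slot contributes the factor $e^{-\psi(s)}$ to the integral if $0<s<1$, and the factor $1$ otherwise. We have
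\begin{align*}
\psi(s)\geq4s(1-s)\mu_*,\qquad4s(1-s)=\sum_{i,i'}w_iw_{i'}(1-u_iu_{i'}).
\end{align*}
For the maximum norm $s\in\{0,\frac12,1\}$, so $\mu$ can replace $\mu_*$. Let $V_j\geq0$ be the left side of (\ref{eq_eff}) at $v_i=\Pi(g_{ij}/R)$. By Step 2, the integral is at most $\exp(-\sum_jH_j+o(L))$, where
\begin{align*}
H_0=\frac12\sum_iw_i|g_{i0}|^2,\qquad H_j=\frac12\sum_iw_i|g_{ij}|^2+\frac{R^2}{2\alpha}V_j,\quad j\geq1.
\end{align*}
For $\lambda\geq R$, we have $|v_i-\nu_i|\leq|g_{ij}-\lambda\nu_i|/R$, because $\Pi$ is $1$-Lipschitz and $\Pi(\lambda\nu_i/R)=\nu_i$. Thus (\ref{eq_eff}) gives $H_j\geq\lambda A_j-(\lambda^2-R^2)/2$. For $0\leq\lambda<R$, we get $H_j\geq\max\{0,RA_j\}\geq\lambda A_j$. Hence, for all $\lambda\geq0$,
\begin{align*}
H_0\geq\lambda A_0-\lambda^2/2,\qquad H_j\geq\lambda A_j-\left[\lambda^2/2-\kappa B'\right]^+,\quad j\geq1.
\end{align*}
Apply the $j$th bound with $\lambda c_j$ in place of $\lambda$, and sum. Since $c_1\geq\dots\geq c_J$, the positive parts telescope, and
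\begin{align*}
\sum_jH_j\geq\min_{0\leq j\leq J}\left\{\lambda a'-\tfrac12\lambda^2h(\beta'+jB)+\kappa B'j\right\}.
\end{align*}
Choose $\lambda=\lambda^*B'/B$ and use (\ref{eq_dual}) with $\tau=\beta'-\beta+jB\leq(j+2)B$. The minimum is at least
\begin{align*}
(B'/B)L-\eta\lambda^*a-2\kappa B\geq(1-3\eta-2\kappa\eta-o(1))L.
\end{align*}
All these bounds are uniform in large $t$, and $\eta$ is arbitrary.
\end{Proof}

\section{Per-Process Tolerance: Solution of Problem (\ref{opt_main})}

For the maximum norm, the two lemmas meet without any assumption on the speed of the process.

\begin{theorem}\label{thm_max}
Fix $d\geq1$ and a binary-input symmetric channel with $0<\mu<\infty$, and use the maximum norm. Then, as $\Lambda\to\infty$,
\begin{align}
E^{nf}\sim E^{fb}\sim\Lambda.
\end{align}
\end{theorem}

\begin{Proof}
For the converse, let $\tau$ attain $\Lambda$. Take $m_u=\lambda e^{-\theta(t-u)}h([u-t+\beta+\tau]^+)\,\mathbf{e}_1$ and $m'=-m$. Since $\dot h+2\theta h=\sigma^2$, we get $I(m)=\lambda^2h(\beta+\tau)/2$, while $\|m_t-m'_t\|=2\lambda h(\beta+\tau)$. Letting $\lambda\downarrow a/h(\beta+\tau)$ in Lemma~\ref{lem_conv} gives, for either norm,
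\begin{align}\label{eq_fbconv}
E^{fb}\leq\Lambda+O(\sqrt\Lambda).
\end{align}

By Lemma~\ref{lem_ach}, it remains to build a modulator of efficiency $1$. For $v$ with coordinates $v^{(j)}$, let
\begin{align*}
\chi_j(v)=\mathrm{sign}(v^{(j)})\left[2|v^{(j)}|-|v|^2\right]^+.
\end{align*}
If $k$ of these numbers are nonzero, then $\sum_j|\chi_j(v)|\leq2\sqrt k|v|-k|v|^2\leq1$. Let $S_0,\dots,S_d$ be independent fair signs. Using independent randomness, set $U(v)=\mathrm{sign}(v^{(j)})S_j$ with probability $|\chi_j(v)|$ for $1\leq j\leq d$, and $U(v)=S_0$ otherwise. Then $\E[U(v)S_j]=\chi_j(v)$, which is within $|v|^2$ of $2v^{(j)}$. For the balanced system $\pm\mathbf{e}_j$, the left side of (\ref{eq_eff}) equals
\begin{align*}
\Prb(U(v_1)\neq U(v_2))&\geq\tfrac12\E[(U(v_1)-U(v_2))S_j]\geq v_1^{(j)}-v_2^{(j)}-\tfrac12\left(|v_1|^2+|v_2|^2\right)\\
&=1-\tfrac12|v_1-\mathbf{e}_j|^2-\tfrac12|v_2+\mathbf{e}_j|^2,
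\end{align*}
as required.
\end{Proof}

Theorem~\ref{thm_max} shows that age describes the optimum even when no packets are sent. For example, in outage exponent, a BSC with $\epsilon=0.1$ is equivalent to a link that drops unquantized samples with probability $0.6$. The $d$ processes share the channel at no cost because a process takes over most of a block only when its increment is unusually large.

For $d=1$, the simpler modulator $U(v)=\mathrm{sign}(v-T)$, with $T$ uniform on $[-\frac12,\frac12]$, also has efficiency $1$, since its mean is within $v^2$ of $2v$. This is pulse-width modulation of the increments. Blocks of that form were used for relaying one bit in \cite{ling-bit}.

\section{Euclidean Tolerance: The Value of Feedback}

Two constants from the semidefinite relaxation of Max-Cut now appear:
\begin{align}
\alpha_2\triangleq\frac{4/5}{\sin^2(2\pi/5)}=\frac{32}{25+5\sqrt5}=0.8844\ldots,\qquad\alpha_{GW}\triangleq\min_{0<\varphi\leq\pi}\frac{\varphi/\pi}{\sin^2(\varphi/2)}=0.8785\ldots
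\end{align}
The second is the Goemans-Williamson ratio \cite{gw}, shown to be tight in \cite{fs}. The first is its analogue for two-dimensional solutions, due to Goemans; see \cite{az}.

\begin{theorem}\label{thm_euc}
Fix $d\geq2$ and a binary-input symmetric channel with $0<\mu<\infty$. Use the Euclidean norm, and let $\Lambda\to\infty$ under (\ref{eq_slow}).
\begin{enumerate}
\item For $d=2$, $(1-o(1))\Lambda(\alpha_2\mu_*)\leq E^{nf}\leq(1+o(1))\Lambda(\alpha_2\mu)$. In particular, for the BEC and the binary-input Gaussian channel,
\begin{align}
E^{nf}\sim\Lambda(\alpha_2\mu).
\end{align}
\item For $d\geq3$, $(1-o(1))\Lambda(\alpha_{GW}\mu_*)\leq E^{nf}\leq(1+o(1))\Lambda(\bar\alpha_d\mu)$, where $\bar\alpha_d\leq\alpha_2$ depends only on $d$ and tends to $\alpha_{GW}$ as $d\to\infty$.
\item For the BEC, $E^{fb}\sim\Lambda$.
\end{enumerate}
\end{theorem}

Max-Cut rounding controls {\it pairs} of {\it unit} vectors, whereas (\ref{eq_eff}) involves several vectors of arbitrary lengths and weights. The next lemma passes from one to the other without loss.

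\begin{lemma}\label{lem_geo}
Let $0<\alpha\leq8/9$. Suppose that a random map $S$ from the unit sphere to $\{\pm1\}$ satisfies
\begin{align}\label{eq_round}
\Prb(S(n)\neq S(n'))\geq\alpha|n-n'|^2/4\qquad\text{for all }n,n'.
\end{align}
Then a modulator of efficiency $\alpha$ exists for the Euclidean norm.
\end{lemma}

\begin{Proof}
For $r=|v|\leq1$, define
\begin{align*}
x=\begin{cases}1/(2\sqrt{1-r^2}),&r^2<1/2,\\ r,&r^2\geq1/2,\end{cases}\qquad f=\frac rx,\qquad y=\frac1{2x}-x,\qquad\gamma=[y]^+.
\end{align*}
Then $x\in[\frac12,1]$, $|y|\leq\frac12$, $r^2=x^2-\gamma^2$ and $f\in[0,1]$. Let $U(v)=S(v/r)\xi(v)$ and $U(0)=\xi(0)$, where the $\xi(v)$ are signs of mean $f$, independent of each other and of $S$.

For any point $c$, balance gives $\sum_iw_i\langle\nu_i,v_i\rangle\leq\sum_iw_i|v_i-c|$. After merging equal $v_i$'s, it therefore suffices to find $c$ with
\begin{align}\label{eq_goal}
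2\sum_iw_i|v_i-c|\leq\sum_iw_ir_i^2+\sum_{i\neq j}w_iw_jC_{ij},\qquad C_{ij}=\frac{1-\E[U(v_i)U(v_j)]}\alpha\geq0.
\end{align}
For $i\neq j$, put
\begin{align*}
D_{ij}=|v_i-v_j|,\qquad k_{ij}=\frac1{2x_ix_j},\qquad\Delta_{ij}=(x_i-x_j)^2,\qquad\Gamma_{ij}=\frac1{k_{ij}}-r_i^2-r_j^2=\gamma_i^2+\gamma_j^2-\Delta_{ij}.
\end{align*}
Condition (\ref{eq_round}) says $\E[S(n)S(n')]\leq1-\alpha+\alpha\langle n,n'\rangle$. Since $(1-\alpha)/\alpha\geq1/8$,
\begin{align}\label{eq_C}
C_{ij}\geq1-\frac{\langle v_i,v_j\rangle}{x_ix_j}+\frac{1-f_if_j}8=k_{ij}\left(D_{ij}^2+\Gamma_{ij}\right)+\frac{1-f_if_j}8.
\end{align}
We also have
\begin{align}\label{eq_sign}
(k_{ij}-1)\Gamma_{ij}\geq0.
\end{align}
To see this, let $x_i\leq x_j$. If $k_{ij}\geq1$, then $0\leq x_j-x_i\leq y_i$, so $\Gamma_{ij}\geq0$. If $k_{ij}<1$, then $\gamma_j=0$ and $x_j-x_i\geq\gamma_i$, so $\Gamma_{ij}\leq0$.

{\it Case 1: some weight, say $w_1$, is at least $\frac12$.} By (\ref{eq_C}) and (\ref{eq_sign}),
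\begin{align*}
C_{1j}+r_1^2+r_j^2\geq k_{1j}D_{1j}^2+1/k_{1j}\geq2D_{1j}.
\end{align*}
Multiply by $w_j$ and sum over $j\neq1$. As $2w_1\geq1$ and $1-w_1\leq w_1$, this proves (\ref{eq_goal}) with $c=v_1$.

{\it Case 2: all weights are less than $\frac12$.} Put
\begin{align*}
\bar x=\sum_iw_ix_i,\qquad\Phi=\sum_i\frac{w_i}{x_i},\qquad q=\sum_iw_i\gamma_i^2,\qquad c=\frac1\Phi\sum_i\frac{w_iv_i}{x_i}.
\end{align*}
The variance identity and the arithmetic-geometric mean inequality give
\begin{align*}
\sum_{i\neq j}w_iw_jk_{ij}D_{ij}^2=\sum_iw_i\frac{\Phi}{x_i}|v_i-c|^2\geq2\sum_iw_i|v_i-c|-\frac{\bar x}\Phi.
\end{align*}
By (\ref{eq_C}), it is thus enough to show that
\begin{align*}
T\triangleq\sum_{i\neq j}w_iw_j\left(k_{ij}\Gamma_{ij}+\frac{1-f_if_j}8\right)+\sum_iw_ir_i^2-\frac{\bar x}\Phi\geq0.
\end{align*}
Let $V=\bar x\Phi-1=\sum_{i\neq j}w_iw_jk_{ij}\Delta_{ij}\geq0$ and $\delta=\frac12-\bar x/\Phi$. Then
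\begin{align}\label{eq_q}
\sum_iw_ir_i^2-\frac{\bar x}\Phi=\frac12\sum_{i\neq j}w_iw_j\Delta_{ij}+\left(\frac12-\delta\right)V-q,\qquad q\leq\sum_{i\neq j}w_iw_j\left(\gamma_i^2+\gamma_j^2\right),
\end{align}
where the inequality uses $w_i\leq\frac12$. Substituting,
\begin{align}\label{eq_T}
T\geq\sum_{i\neq j}w_iw_j\left[(k_{ij}-1)\left(\gamma_i^2+\gamma_j^2-\frac{\Delta_{ij}}2\right)+\frac{1-f_if_j}8\right]-\delta V.
\end{align}
We show that the sum is at least $q/8$ and that $\delta V\leq q/8$.

For the sum, note that $1/(2x^2)=1+\gamma/x$ whenever $\gamma>0$. Therefore
\begin{align*}
1-f_if_j\geq\frac{(1-f_i^2)+(1-f_j^2)}2=\gamma_i^2+\gamma_j^2+\frac{\gamma_i^3}{x_i}+\frac{\gamma_j^3}{x_j}.
\end{align*}
Let $x_i\leq x_j$. If $k_{ij}\geq1$, the first term in the bracket is nonnegative by (\ref{eq_sign}). If $k_{ij}<1$, then $\gamma_j=0$, and that term is nonnegative unless $\gamma_i>0$. In the remaining case, write $x_j-x_i=(1+u)\gamma_i$ with $u>0$, so that $1-k_{ij}=u\gamma_i/x_j$. The term then equals
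\begin{align*}
-\frac{\gamma_i^3}{x_j}\,u\left(\frac12-u-\frac{u^2}2\right)\geq-\frac{\gamma_i^3}{16x_i}.
\end{align*}
Every bracket is thus at least $(\gamma_i^2+\gamma_j^2)/8$, and (\ref{eq_q}) shows that the sum is at least $q/8$.

For $\delta V$, we may assume $\delta>0$. Then $b\triangleq\sum_iw_iy_i=\Phi\delta>0$ and $\Phi^2>2\bar x\Phi\geq2$, so $\delta\leq b/\sqrt2$. Since $(x+1/(2x))^2=y^2+2$, Jensen's inequality gives
\begin{align*}
b^2+2\bar x\Phi=(\bar x+\Phi/2)^2\leq2+\sum_iw_iy_i^2.
\end{align*}
Also $y^2\leq\gamma^2+(\gamma-y)/2$, because $y\geq-\frac12$, and $\sum_iw_i\gamma_i\leq\sqrt q$. Hence $2V\leq q-b^2+(\sqrt q-b)/2$. Maximizing each of the two terms below over $b$, and using $q\leq\frac14$,
\begin{align*}
\delta V\leq\frac1{2\sqrt2}\left(b(q-b^2)+\frac{b(\sqrt q-b)}2\right)\leq\frac q{2\sqrt2}\left(\frac1{3\sqrt3}+\frac18\right)\leq\frac q8.
\end{align*}
Thus $T\geq0$, which proves (\ref{eq_goal}).
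\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm_euc}]
{\it Lower bounds without feedback.} By Lemmas~\ref{lem_ach} and~\ref{lem_geo}, we only need (\ref{eq_round}). A uniformly random hyperplane through the origin separates unit vectors at angle $\varphi$ with probability $\varphi/\pi$. This gives $\alpha_{GW}$ in every dimension \cite{gw}.

In the plane, (\ref{eq_round}) is known to be attainable with $\alpha_2$ \cite{az}; we include a verification. At polar angle $\vartheta$, let $S=\mathrm{sign}\cos(k\vartheta-\Theta)$, with $\Theta$ uniform on $[0,2\pi)$. Take $k=1$ with probability $p_1$ and $k=4$ otherwise, where $5p_1-4=\frac{4\pi}5\cot\frac{2\pi}5$, so $p_1=0.96332\ldots$ The separation probability at angle $\varphi$ is
\begin{align*}
\frac{p_1\varphi+(1-p_1)\,\mathrm{dist}(4\varphi,2\pi\mathbb{Z})}\pi,
\end{align*}
and it must be at least $\alpha_2\sin^2(\varphi/2)$. On $[0,\frac\pi2]$ this follows from $\varphi/\pi\geq\sin^2(\varphi/2)$. On $[\frac\pi2,\pi]$ the function $\alpha_2\sin^2(\varphi/2)$ is concave, and on $[\frac{3\pi}4,\pi]$ the probability is its tangent line at $\frac{4\pi}5$. On $[\frac\pi2,\frac{3\pi}4]$ the probability is $(4-3p_1)\varphi/\pi-2(1-p_1)$. There the difference is convex, with minimum $0.0014\ldots>0$ at $\varphi\approx2.216$.

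{\it Upper bounds without feedback.} Let $(n,n')$ be a random pair of unit vectors with $|n-n'|\geq2\varrho>0$, such that every measurable set separates $n$ from $n'$ with probability at most $p$. We claim that
\begin{align}\label{eq_cut}
E^{nf}\leq(1+o(1))\Lambda(\mu p/\varrho^2).
\end{align}
Let $\tau$ attain $\Lambda(\mu p/\varrho^2)$, put $\tau'=\tau/\varrho^2$, and choose $\lambda>a/(\beta+\tau)$ with $\lambda\sim a/(\beta+\tau)$. The paths $m$ and $m'$ stay at $0$ until time $t-\beta-\tau'$. They then move with velocities $\lambda\varrho n$ and $\lambda\varrho n'$ until time $t-\beta$, and with velocities $\pm\lambda(n-n')/|n-n'|$ afterwards. Their final distance is at least $2\lambda(\beta+\tau)>2a$. By (\ref{eq_slow}), the term $\theta m$ in $I(m)$ is negligible, so both $I(m)$ and $I(m')$ are at most
\begin{align*}
(1+o(1))\frac{\lambda^2(\beta+\tau)}{2\sigma^2}\leq(1+o(1))\frac{a^2}{2h(\beta+\tau)}.
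\end{align*}
Given $X$ and the seed, the two inputs in any slot $k\leq t-\beta$ are the values of one and the same function at $n$ and at $n'$. Thus $N\leq p\tau'$, and Lemma~\ref{lem_conv} gives (\ref{eq_cut}).

Now join the five unit vectors at angles $4\pi j/5$ in a plane into a cycle, and let $(n,n')$ be a uniformly random edge. No set cuts all edges of an odd cycle, so $p=4/5$ and $\varrho=\sin(2\pi/5)$. This gives $\alpha_2$ for every $d\geq2$.

For large $d$ we use the Gaussian form of the example in \cite{fs}. It rests on the following standard consequence of Borell's inequality \cite{borell,kkmo}: if standard Gaussian vectors $G,G'$ have independent coordinate pairs with correlation $\cos\varphi\leq0$, then every measurable set separates them with probability at most $\varphi/\pi$. Take the angle $\varphi\approx2.331$ that attains $\alpha_{GW}$, and let $n=G/|G|$ and $n'=G'/|G'|$. As $d\to\infty$, $|n-n'|\to2\sin(\varphi/2)$ in probability. Conditioning on a suitable event of probability tending to $1$ therefore yields pairs with $p/\varrho^2\to\alpha_{GW}$. Let $\bar\alpha_d$ be the smaller of this ratio and $\alpha_2$.

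{\it The BEC with feedback.} The converse is (\ref{eq_fbconv}). For achievability, use the blocks and anchors of Lemma~\ref{lem_ach} with $\kappa=\mu$. In the $B'$ free slots of each block, send the last $2M$ rounded increments, repeating each bit until it is received. These amount to $\ell=O(\log L)$ bits. Blocks fail to deliver them independently of each other and of the source, with probability at most $(B')^\ell\epsilon^{B'-\ell}=e^{-\mu B'+o(L)}$.

Suppose that the latest $j$ available blocks failed, and that either the preceding one succeeded or $j=J$. The unknown part of (\ref{eq_dec}) is then Gaussian with variance $h(\beta'+jB)$ per coordinate. The probability that this happens and that the norm of the unknown part exceeds $a'$ is at most
\begin{align*}
\exp\left(-\frac{(1-\eta)^3a^2}{2h(\beta'+jB)}-\mu B'j+o(L)\right)\leq\exp\left(-(1-\eta)^3L+2\mu B+o(L)\right).
\end{align*}
Sum over $0\leq j\leq J$, add the $O(e^{-L})$ probability of an anchor or rounding failure, and let $\eta\downarrow0$.
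\end{Proof}

Theorems~\ref{thm_max} and~\ref{thm_euc} show that the value of feedback depends on the shape of the tolerance region. For a slowly varying planar process over the BEC, feedback leaves the exponent unchanged when the region is a square. When it is a disc, feedback is worth exactly a factor $1/\alpha_2\approx1.13$ in channel speed.

\section{Discussion: How Much Does Coding Single Samples Lose?}

We now return to the scalar setting of \cite{arafa}. Call a feedback-free scheme {\it sample-based} if its $k$th input is $F_k(X_{S_k})$, where the function $F_k$ and the time $S_k\leq(k-1)T_b$ depend only on the seed. The receiver is unrestricted. This class contains FR coding at prescribed sampling times, such as the just-in-time policy of \cite{arafa}, with any quantizer, codebook and codeword length.

\begin{theorem}\label{thm_fr}
Let $d=1$, fix a binary-input symmetric channel with $0<\mu<\infty$, and let $\Lambda\to\infty$ under (\ref{eq_slow}). The value of problem (\ref{opt_main}) over sample-based schemes is at most $(1+o(1))\Lambda(0.61\mu)$.
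\end{theorem}

\begin{Proof}
Let $\tau$ attain $\Lambda(0.61\mu)$, put $t_0=t-\beta-\tau$, and choose $\lambda>a/(\beta+\tau)$ with $\lambda\sim a/(\beta+\tau)$. For large $t$, apply Lemma~\ref{lem_conv} to the paths
\begin{align*}
\zeta\, b(u)\pm\lambda[u-t_0]^+,
\end{align*}
where $\zeta$ is centered Gaussian with standard deviation $30a$. If $\theta=0$, take $b\equiv0$. Otherwise, $b$ rises linearly from $0$ to $1$ on $[t_0-1/\theta,t_0]$ and then stays at $1$. In that case $I(b)=O(\theta/\sigma^2)$, so $\E[I(\zeta b)]=o(a^2/(\sigma^2(\beta+\tau)))$ by (\ref{eq_slow}). We can therefore take $I_0=(1+o(1))a^2/(2h(\beta+\tau))$.

Fix the seed, and consider a slot $k\leq t-\beta$ with $S_k>t_0$; in the other slots the inputs agree. The two sample values are $V\pm z/2$, where $z=2\lambda(S_k-t_0)\leq2\lambda\tau\leq3a$. Here $V$ is centered Gaussian, with a variance $v\geq900a^2$ that depends on $k$ but not on $t$. If $\phi$ is its density, then
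\begin{align*}
\E\left[F_k\left(V+\tfrac z2\right)F_k\left(V-\tfrac z2\right)\right]=e^{z^2/(8v)}\rho(z),
\end{align*}
where $\rho$ is the autocorrelation of the unit-norm function $F_k\sqrt\phi$. By Plancherel's theorem, $\rho(z)$ is an average of functions $\cos(\omega z)$. Since $\sin x/x\geq-0.218$, the mean of $\rho$ over $[0,2\lambda\tau]$ is at least $-0.218$. The inputs differ with probability at most $(1-\rho(z))/2+0.001$, whose mean over that interval is at most $0.61$.

For fixed $k$, $z$ is an affine function of $t$ with slope $-2\lambda$. Each slot thus contributes at most $0.61\tau$ to the integral of $N$ over $t$, and the long term average of $N$ is at most $0.61\tau$. Lemma~\ref{lem_conv} and Jensen's inequality over $t$ finish the proof.
\end{Proof}

Table~\ref{tab} compares the exponents in the fast channel limit (\ref{eq_fast}). In that limit, a sample-based scheme needs at least $63\%$ more bits per unit time to match the scheme of Theorem~\ref{thm_max}, which uses no feedback either. Moreover, no feedback scheme, including IIR with ACKs computed from the channel outputs, has a larger exponent than that scheme.

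\begin{table}[h]
\centering
\caption{Outage exponents in the fast channel limit, divided by $(a/\sigma)\sqrt{2\mu/T_b}$.}
\label{tab}
\begin{tabular}{llll}
Tolerance & Channel & Schemes & Exponent\\
\hline
per-process, any $d$ & any symmetric & with or without feedback & $1$\\
Euclidean, any $d$ & BEC & with feedback & $1$\\
Euclidean, $d=2$ & BEC, Gaussian & without feedback & $\sqrt{\alpha_2}=0.9404\ldots$\\
Euclidean, $d\geq3$ & BEC, Gaussian & without feedback & between $0.9373$ and $0.9405$\\
$d=1$ & any symmetric & sample-based, including FR & at most $0.782$
\end{tabular}
\end{table}

Some cases are not settled here. For a Euclidean tolerance without feedback, Theorem~\ref{thm_euc} gives only bounds when $d\geq3$, and also when $\mu_*<\mu$, as for the BSC. With feedback and $d\geq2$, we have found the Euclidean exponent only for the BEC. Finally, the results are asymptotic statements about rare errors, and they do not determine the minimum mean square error.

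\end{document}
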